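# Entry deterrence and antibiotic dissipation under uncertainty: a sharp 4/π bound in the linear Bertrand model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear two-period model of Mazzoleni and Virk (2025), an antibiotic monopolist deters a Bertrand rival by conserving its drug, whatever the admissible rates of resistance and the positive entry cost. We determine how much of this result survives when a risk-neutral incumbent must produce before learning these parameters. It may then deter entry with probability one by selling more than a myopic monopolist would. Over all beliefs, the largest possible ratio of its output to the myopic output is exactly $4/\pi$. For every interval of possible own-resistance rates, we find the exact ceiling on output and decide whether complete deterrence must conserve.

## 1. Introduction

The effectiveness of an antibiotic is a resource that its own sales deplete (Tisdell, 1982). A patent-holder has a reason to protect that resource only while it expects to keep the market. The effect of prospective rivals on its sales is therefore central to the debate on antibiotic patents (Laxminarayan, 2002; Eswaran and Gallini, 2019).

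Recent work suggests that the threat of entry can help. Mazzoleni (2025) finds that an incumbent expecting Cournot competition deters entry by conserving or by dissipating effectiveness, according to the rival's development cost and cross-resistance. Jia and Ma (2026) also obtain deterrence through lower sales in a Cournot model. The closest work to ours is Mazzoleni and Virk (2025), henceforth MV. They show that under Bertrand competition with a positive entry cost, entry is always deterred or blockaded, and output never exceeds that of an unthreatened monopolist.

MV's incumbent knows how fast resistance will develop, how much of it will carry over to a drug that does not yet exist, and what that drug will cost to develop. Since their conclusion holds for all admissible values of these parameters, one might expect this knowledge to be dispensable. Uncertainty has been studied in other models of deterrence, for example about demand and costs by Maskin (1999) and about entry costs by Ellison and Ellison (2011). In the spirit of Bergemann and Morris (2013), we ask what can be predicted without specifying the incumbent's belief.

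We keep MV's linear model, with demand slope $\beta$, and impose their assumptions in every state. The incumbent is risk neutral and knows that own-resistance lies in an interval $[\underline\theta,\overline\theta]\subset(0,2\beta)$. Its belief is otherwise arbitrary and may correlate the three parameters.

We prove two results. First, an optimal output that deters entry with probability one is guaranteed not to exceed the unthreatened monopolist's output if and only if $2\overline\theta-\underline\theta\le2\beta$. Second, and mainly, we find the least upper bound on optimal output for every interval. It exceeds the static monopoly output exactly when $\overline\theta>\beta$. Its largest ratio to that output is $(1+\sqrt2)/2$ when own-resistance is known and $4/\pi$ in general. Every ratio strictly between $1$ and $4/\pi$ arises, for some interval and belief, at a unique optimum that deters all entry. Thus an incumbent that would restrain sales in every state may sell about 27 percent more than a firm that ignores resistance altogether.

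The reason is that there are two ways to deter. Low output keeps the rival's quality advantage small, while high output spoils the rival's market through cross-resistance. Against a single known rival, the first is cheaper. But different rivals may require very different low outputs and yet all be deterred by the same high output. To find how far this effect can go, we construct a lottery over low outputs that dominates any output above the ceiling. A mirror image of the same construction supplies the beliefs that make the ceiling sharp.

Section 2 contains the model and the results. Section 3 discusses their implications.

## 2. Optimal deterrence under uncertain resistance and entry costs

An incumbent sells $X$ in the first period at the price $\alpha-\beta X$. In the second period a rival may enter at cost $R$. Inverse demands are then

$$p_I=\alpha-\theta X-\beta(x+y),\qquad p_E=\alpha-\phi X-\beta(x+y).$$

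Here $x$ and $y$ are the two firms' sales, and $\theta$ and $\phi$ measure own-resistance and cross-resistance. Marginal cost is $c<\alpha$ for both firms, and profits are not discounted.

We measure output in units of $(\alpha-c)/\beta$, profit and $R$ in units of $(\alpha-c)^2/\beta$, and $\theta$ and $\phi$ in units of $\beta$. This amounts to setting $\alpha-c=\beta=1$. Outputs above $1$ are worse than producing nothing, so we take $X\in[0,1]$.

Our one change to MV concerns information. The incumbent chooses $X$ to maximize expected profit under a *belief*, that is, a probability distribution over states $\omega=(\theta,\phi,R)$. Both firms observe $\omega$ and $X$ before the entry decision.

**Assumption 1.** In every state, $\theta\in\Theta=[\underline\theta,\overline\theta]$, where $0<\underline\theta\le\overline\theta<2$.

**Assumption 2.** In every state, $0\le\phi\le\theta$ and $R>0$.

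These are MV's two assumptions together with costly entry. All the beliefs we construct have $\phi<\theta$.

### 2.1. Monopoly Benchmark

Write $u_+=\max\{u,0\}$. First-period profit $X(1-X)$ is largest at the static output $X_S^*=1/2$. An unchallenged incumbent earns $(1-\theta X)_+^2/4$ in the second period. Its expected total profit is therefore at most

$$Q(X)=X(1-X)+\tfrac14\,\mathbb E(1-\theta X)^2=Q(X_M^*)-K(X-X_M^*)^2,\tag{1}$$

with equality for $X\le1/2$, where

$$K=1-\tfrac14\mathbb E\theta^2>0,\qquad X_M^*=\frac{\mathbb E(2-\theta)}{\mathbb E[(2-\theta)(2+\theta)]}.$$

We have $X_M^*\le1/(2+\underline\theta)<1/2$, and the first inequality is strict unless $\theta=\underline\theta$ almost surely. Hence $X_M^*$ is the unique optimal output of an unthreatened monopolist with the same belief.

### 2.2. Second-Period Competition and Entry Decision

Once the state is known, the game is that of MV, and we use their pricing equilibrium (their Lemma 1 and equation (3)). After entry the incumbent earns zero, and the entrant's gross profit is the continuous function

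$$\pi_E^*(X)=\begin{cases}(\theta-\phi)X(1-\theta X),& X\le\tilde X=1/(2\theta-\phi),\\[2pt] (1-\phi X)_+^2/4,& X>\tilde X.\end{cases}\tag{2}$$

The rival enters on the accommodation region $\mathbb X_A(\omega)=\{X:\pi_E^*(X)>R\}$. Its complement is the deterrence region $\mathbb X_D(\omega)$, which is closed and contains $0$. The incumbent's second-period profit and its expected total profit are

$$v_\omega(X)=\tfrac14(1-\theta X)_+^2\,\mathbf 1\{X\in\mathbb X_D(\omega)\},\qquad \Pi(X)=X(1-X)+\mathbb E\,v_\omega(X).$$

We have $\Pi\le Q$. Since $\Pi$ is upper semicontinuous, an optimal output $X^*$ exists.

Part (a) of the next lemma expresses the comparison between the two deterrence boundaries that underlies MV's Theorem 2. The other parts supply the states used in our constructions.

**Lemma 1.**

(a) *If $X\in\mathbb X_D(\omega)$, $0\le Y\le X$ and $\theta(X+Y)\le1$, then $Y\in\mathbb X_D(\omega)$.*

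(b) *If $1/2\le\theta X<1$, the state with $\phi=2\theta-1/X$ and $R=(1-\theta X)^2$ satisfies Assumption 2 and has $\mathbb X_A=(1/\theta-X,\ X)$.*

(c) *If $0<\varepsilon<1/(2\theta)$, the state with $\phi=0$ and $R=\theta\varepsilon(1-\theta\varepsilon)$ has $\mathbb X_D=[0,\varepsilon]$. In the state with $\phi=0$ and $R=1$, entry never occurs.*

*Proof.* Let $g(X)=(\theta-\phi)X(1-\theta X)$, so that

$$g(X)-g(Y)=(\theta-\phi)(X-Y)\,[1-\theta(X+Y)].\tag{3}$$

(a) The factors $(\theta-\phi)X$ and $1-\theta X$ sum to $1-\phi X$, so $g(X)\le(1-\phi X)^2/4$. Also $g(X)\le0$ when $\phi X>1$. Hence $g\le\pi_E^*$ everywhere. The hypotheses give $Y\le1/(2\theta)\le\tilde X$. By (3),

$$\pi_E^*(Y)=g(Y)\le g(X)\le\pi_E^*(X)\le R.$$

(b) Here $0\le\phi<\theta$, $\tilde X=X$ and $R=g(X)>0$. For $Y\le X$, (3) shows that entry occurs exactly when $1/\theta-X<Y<X$. Beyond $X$, $\pi_E^*$ is nonincreasing.

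(c) When $\phi=0$, $\pi_E^*$ increases strictly up to $1/(2\theta)$ and equals $1/4$ from there on. ∎

### 2.3. Output Choice under Complete Deterrence

We say that an output *deters completely* if it deters entry with probability one. The first theorem gives the exact range of uncertainty over which MV's conservation result holds for such outputs.

**Theorem 1.** *If $2\overline\theta-\underline\theta\le2$, then under every belief an optimal output that deters completely satisfies $X^*\le X_M^*$. If $2\overline\theta-\underline\theta>2$, there is a two-state belief under which the unique optimal output deters completely and exceeds $X_M^*$.*

*Proof. Case 1: $2\overline\theta-\underline\theta\le2$.* Put $t=\underline\theta$ if $\theta=\underline\theta$ almost surely, and $t=\overline\theta$ otherwise. In both cases $\theta\le t$ almost surely and, by Section 2.1, $2X_M^*<1/t$.

Suppose that $X>X_M^*$ deters completely, and let $Y=\min\{X_M^*,(1/t-X)_+\}$. Either $Y=0$ or $t(X+Y)\le1$, so $Y$ deters completely by Lemma 1(a). Moreover, either $Y=X_M^*$ or $X_M^*>Y\ge1/t-X>2X_M^*-X$. Thus $Y$ is strictly closer to $X_M^*$ than $X$ is, and (1) gives

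$$\Pi(Y)=Q(Y)>Q(X)\ge\Pi(X).$$

*Case 2: $2\overline\theta-\underline\theta>2$.* Give probability $p$ to $\overline\theta$ and probability $1-p$ to $\underline\theta$. Since $1/(2+\underline\theta)>1/(2\overline\theta)$, we can fix $p>0$ so small that $X_M^*>1/(2\overline\theta)$. Let $X=X_M^*+\eta<1/2$ with $\eta>0$. Pair $\underline\theta$ with a rival that never enters, and pair $\overline\theta$ with the rival of Lemma 1(b).

Then $X$ deters completely and $\Pi(X)=Q(X_M^*)-K\eta^2$. Larger outputs earn less by (1). Outputs in $(1/\overline\theta-X,X)$ admit entry with probability $p$, so they earn at most

$$Q(X_M^*)-\tfrac p4(1-\overline\theta/2)^2.$$

The remaining outputs are below $1/(2\overline\theta)$, so they earn at most

$$Q(X_M^*)-K\big(X_M^*-1/(2\overline\theta)\big)^2.$$

Neither bound depends on $\eta$. Hence $X$ is the unique optimum for small $\eta$. ∎

When $\underline\theta=\overline\theta$, the condition of the theorem follows from Assumption 1. Complete deterrence by dissipation therefore requires uncertainty about own-resistance.

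### 2.4. A Lottery over Low Outputs

We now ask how large an optimal output can be. We are guided by the duality between being optimal for some belief and not being dominated by a lottery (Wald, 1950; Pearce, 1984). We construct both objects directly.

Fix $X\ge1/2$ and index own-resistance by $z=1/\theta-X$. If $X$ deters and $z>0$, second-period profit is $\theta^2z^2/4$. By Lemma 1(a), every $Y\le\min\{z,X\}$ also deters, and it earns $\theta^2(X+z-Y)^2/4$. We seek a lottery whose draws at or below $z$ exactly reproduce the second-period profit of $X$, for all $z$ in a given interval $[a,b]$.

For $0\le a\le b\le1/2$, define

$$A(X;a,b)=\arctan\frac aX+\frac{b-a}{X}+\arctan\frac{1/2-b}{X}.\tag{4}$$

**Lemma 2.** *Let $X\ge1/2$ and $0\le a\le b\le1/2$. There is a nonnegative measure $\sigma$ on $[a,b]$, of mass at most one and with no atom except possibly at $a$, such that*

$$\int_{[a,z]}(X+z-Y)^2\,d\sigma(Y)=z^2\qquad\text{for all }z\in[a,b].\tag{5}$$

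*If $a<X$ and $1/2-b<X$, then*

$$\gamma=\int(1-2Y)^2\,d\sigma(Y)-(1-2X)^2\tag{6}$$

*has the same sign as $A(X;a,b)-\pi/4$.*

*Proof.* Put $s=a/X\in[0,1]$ and $\lambda=-1+i$, so that $1+\lambda+\lambda^2/2=0$. Define

$$k(t)=(t-1)^2-(1-s)\operatorname{Re}\big[(1+i)(1+is)e^{\lambda(t-s)}\big].$$

Differentiation gives

$$k+k'+\tfrac12k''=t^2,\qquad k(s)=k'(s)=0,\qquad \tfrac12k''(s)=s^2.$$

Since $(1+i)\lambda^3=4i$, we also have

$$\tfrac12k'''(t)=2(1-s)e^{-(t-s)}\big[\sin(t-s)+s\cos(t-s)\big]\ge0\qquad(s\le t\le1).\tag{7}$$

As $b/X\le1$, the formula $\sigma([a,z])=\frac12k''(z/X)$ defines a nonnegative measure on $[a,b]$. It consists of an atom of size $s^2$ at $a$ and a density.

Integrating this distribution function once and twice yields

$$\int_{[a,z]}(z-Y)\,d\sigma=\tfrac X2k'(z/X),\qquad\int_{[a,z]}(z-Y)^2\,d\sigma=X^2k(z/X).$$

Consequently, for every real $h$,

$$\int_{[a,z]}(hX+z-Y)^2\,d\sigma=X^2\Big[k+hk'+\tfrac{h^2}2k''\Big](z/X).\tag{8}$$

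Taking $h=1$ proves (5). At $z=b$, (5) gives $X^2\sigma([a,b])\le b^2$, so the mass is at most one.

Next put $d=(1/2-b)/X$ and $L=(b-a)/X$, and use (8) with $z=b$ and $h=d$. The polynomial part of $k$ contributes $X^2(b/X+d-1)^2=(1/2-X)^2$. For the exponential part, note that

$$1+d\lambda+\tfrac12d^2\lambda^2=(1-d)(1+id).$$

Writing $A=A(X;a,b)=\arctan s+L+\arctan d$, we obtain

$$\begin{aligned}\gamma&=-4X^2(1-s)(1-d)e^{-L}\operatorname{Re}\big[(1+i)(1+is)(1+id)e^{iL}\big]\\&=4X^2(1-s)(1-d)e^{-L}\sqrt{2(1+s^2)(1+d^2)}\;\sin(A-\pi/4).\end{aligned}$$

The factor in front of the sine is positive when $s,d<1$. Since $0\le A\le1/(2X)\le1$, the sine has the sign of $A-\pi/4$. ∎

The relevant interval $[a,b]$ is the range of $z$, truncated to $[0,1/2]$. Let $\langle u\rangle$ be the point of $[0,1/2]$ nearest to $u$, and set

$$a(X)=\langle1/\overline\theta-X\rangle,\qquad b(X)=\langle1/\underline\theta-X\rangle,\qquad A(X)=A\big(X;a(X),b(X)\big).$$

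**Lemma 3.** *The function $A(X)$ is continuous and strictly decreasing on $[1/2,1]$. The equation*

$$A(\overline X)=\pi/4\tag{9}$$

*has a unique solution there, and $1/2\le\overline X\le2/\pi$. Moreover:*

(a) *$\overline X=1/2$ if and only if $\overline\theta\le1$;*

(b) *$\overline X=2/\pi$ if and only if $\underline\theta\le2\pi/(4+\pi)$ and $\overline\theta\ge\pi/2$.*

*Proof.* Let $T=1/(2X)$, and define $s,L,d$ as above, so that $s+L+d=T$. With $f(u)=u-\arctan u$, we have

$$A=T-f(s)-f(d).$$

Both $s$ and $d$ are continuous and piecewise affine in $T$. On each piece, $s$ equals $0$, $2T/\overline\theta-1$ or $T$, and $d$ equals $0$, $1-(2/\underline\theta-1)T$ or $T$.

On a piece where $d=T$, we have $s=0$ and $A=\arctan T$, which increases strictly. On any other piece, $d'\le0$ and $s'\le(1+s)/T$. For $T<1$ we have $s\le T<1$, and so

$$\frac{dA}{dT}\ge1-\frac{s^2}{1+s^2}\cdot\frac{1+s}T\ge\frac{1-s}{1+s^2}>0.$$

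This proves monotonicity.

At $X=1/2$, subadditivity of the arctangent gives $A\ge\arctan(s+L+d)=\pi/4$. Equality holds exactly when $L=0$ and $sd=0$. Since $b(1/2)>0$ by Assumption 1, this means $a=b=1/2$, which is equivalent to $\overline\theta\le1$.

At $X=2/\pi$, we have $A\le T=\pi/4$. Equality holds exactly when $s=d=0$, that is, when $a=0$ and $b=1/2$. This is the condition in (b). ∎

### 2.5. Incumbent's Optimal Strategy

Our main theorem shows that $\overline X$ is the exact ceiling on output.

**Theorem 2.** *Under Assumptions 1 and 2, with $\overline X$ defined by (9):*

1. *Under every belief, every optimal output is at most $\overline X$.*
2. *Every $X\in(0,\overline X)$ is the unique optimal output under some belief.*
3. *If $1/\overline\theta\le X<\overline X$, that belief can be chosen so that $X$ deters completely.*

*Proof. Case 1: $X>\overline X$.* Take $\sigma$ from Lemma 2 with $a=a(X)$ and $b=b(X)$. Complete it to a lottery by placing the remaining mass on $1/2$. Since $4Y(1-Y)=1-(1-2Y)^2$, the lottery's expected first-period profit is $X(1-X)-\gamma/4$. Lemmas 2 and 3 give $\gamma<0$, so the lottery earns strictly more than $X$ in the first period.

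We claim that in every state its expected second-period profit is at least $v_\omega(X)$. We may assume $v_\omega(X)>0$. Then $X$ deters and $z=1/\theta-X>0$.

If $z\ge1/2$, every draw deters by Lemma 1(a). Every draw is also smaller than $X$, so the claim follows. If $z<1/2$, then $z\in[a,b]$ and every draw $Y\le z$ deters. By (5), the lottery earns at least

$$\frac{\theta^2}4\int_{[a,z]}(X+z-Y)^2\,d\sigma(Y)=\frac{\theta^2z^2}4=v_\omega(X).$$

Thus, under any belief, the lottery earns more than $\Pi(X)$, and so does at least one of its draws. This proves part 1.

*Case 2: $1/2\le X<\overline X$.* Here $\overline\theta>1$ and $A(X)>\pi/4$. The first inequality gives $a=(1/\overline\theta-X)_+<1/2$. The second gives $b>0$, because $b=0$ would imply $A(X)=\arctan(1/(2X))\le\pi/4$. It follows that $1/(X+z)\in\Theta$ for every $z\in[a,b]$. It also follows from Lemma 2 that the measure $\sigma$ for $[a,b]$ has $\gamma>0$.

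Apply Lemma 2 a second time, to the interval $[1/2-b,\,1/2-a]$. Let $\nu$ be four times the image of the resulting measure under $u\mapsto1/2-u$. Then $\nu$ is a measure on $[a,b]$ with no atom except possibly at $b>0$. Define

$$G(Y)=\int\mathbf 1\{z\ge Y\}\,(X+z-Y)^2\,d\nu(z).$$

Equation (5) for the reflected interval says that

$$G(Y)=(1-2Y)^2\qquad\text{for }Y\in[a,b].\tag{10}$$

For $Y>b$ we have $G(Y)=0$. On $[0,a]$, the ratio $(X+z-Y)/(1/2-Y)$ is positive and nondecreasing in $Y$, because $X+z\ge1/2$. Hence $G(Y)/(1-2Y)^2\le G(a)/(1-2a)^2=1$ on that interval. Altogether,

$$G(Y)\le(1-2Y)^2\qquad\text{for all }Y\ge0.\tag{11}$$

By (5), Fubini's theorem and (10),

$$\int z^2\,d\nu=\iint_{Y\le z}(X+z-Y)^2\,d\sigma(Y)\,d\nu(z)=\int(1-2Y)^2\,d\sigma=(1-2X)^2+\gamma.\tag{12}$$

We now define the belief. Draw $z$ from the measure $(X+z)^2\,d\nu(z)$, whose mass is $G(0)\le1$, and assign to it the state

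$$\theta=\frac1{X+z},\qquad\phi=2\theta-\frac1X,\qquad R=(1-\theta X)^2.\tag{13}$$

Almost every $z$ satisfies $0<z\le X$, so Lemma 1(b) applies and gives $\mathbb X_A=(z,X)$. Place the remaining probability $1-G(0)$ on a state from Lemma 1(c) with $\theta=\overline\theta$ and $\mathbb X_D=[0,\varepsilon]$, where $0<\varepsilon<\min\{\gamma,1\}/4$.

The output $X$ deters in all the states (13), so (12) gives

$$4\Pi(X)=1-(1-2X)^2+\int z^2\,d\nu=1+\gamma.$$

Every other output earns less:

- If $Y\le\varepsilon$, then $4\Pi(Y)\le1+4\varepsilon<1+\gamma$.
- If $\varepsilon<Y<X$, then $4\Pi(Y)=1-(1-2Y)^2+G(Y)\le1$ by (11).
- If $Y>X$, first-period profit is strictly lower than at $X$, and second-period profit is no higher in any state.

Hence $X$ is the unique optimum. If $X\ge1/\overline\theta$, then $a=0$ and (10) gives $G(0)=1$. The belief then consists only of the states (13), and $X$ deters completely. Since $1/\overline\theta>1/2$, this proves part 3.

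*Case 3: $0<X<1/2$.* Fix any $\theta\in\Theta$. If $X\le1/(2+\theta)$, use the single state of Lemma 1(c) with $\varepsilon=X$. Profit increases strictly on $[0,X]$ from $\Pi(0)=1/4$, and it is at most $1/4$ beyond $X$.

If $X>1/(2+\theta)$, choose $p\in(0,1)$ with $(2-p\theta)/(4-p\theta^2)=X$, which is possible by continuity. Then $X$ uniquely maximizes

$$Q_p(Y)=Y(1-Y)+\tfrac p4(1-\theta Y)^2,$$

and $Q_p(X)>Q_p(1/2)>1/4$. Give probability $p$ to a rival that never enters and probability $1-p$ to a rival with $\mathbb X_D=[0,\varepsilon]$, where $\varepsilon<X$. Above $\varepsilon$ we have $\Pi\le Q_p$, with equality at $X$. On $[0,\varepsilon]$ we have $\Pi\le1/4+\varepsilon$. So $X$ is the unique optimum for small $\varepsilon$. Together with Case 2, this proves part 2. ∎

The comparison in Case 1 holds for each period separately. The ceiling therefore remains valid under any discount factor. For $X>2/\pi$, the same argument works with $[a,b]=[0,1/2]$ in every state with $\theta>0$, so the bound $2/\pi$ needs no restriction on the range of own-resistance.

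The rivals in (13) are exactly indifferent at $X$, but the result does not rest on ties. Raise every $R$ by $1/n$. Then perturb the state by at most $1/n$, within Assumptions 1 and 2, and by so little that each rival previously deterred at $X$ strictly prefers to stay out. The new expected profit $\Pi_n$ satisfies $\liminf\Pi_n(X)\ge\Pi(X)$. Since $v_\omega(Y)$ is bounded and jointly upper semicontinuous, Fatou's lemma gives $\limsup\Pi_n(Y_n)\le\Pi(Y)$ whenever $Y_n\to Y$. Hence the perturbed optimal outputs converge to $X$.

### 2.6. Equilibrium Characterization

We collect the main special cases in the original units, in which $X_S^*=(\alpha-c)/(2\beta)$.

**Proposition 1.** *Under post-entry Bertrand competition and Assumptions 1 and 2:*

1. *Some belief yields $X^*>X_S^*$ if and only if $\overline\theta>\beta$.*
2. *If own-resistance is known and $\beta<\theta<2\beta$, then over all beliefs about $(\phi,R)$,*
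$$\sup\frac{X^*}{X_S^*}=\frac{\beta+\sqrt{\beta(\theta-\beta)}}{\theta}\le\frac{1+\sqrt2}2,$$
*with equality at $\theta=(4-2\sqrt2)\beta$.*
3. *For every $\Theta$ and every belief, $X^*\le(4/\pi)X_S^*$. Each output strictly between $X_S^*$ and $(4/\pi)X_S^*$ is, for some $\Theta$ and some belief, the unique optimum and deters completely.*

*Proof.* Part 1 and the bound in part 3 follow from Theorem 2 and Lemma 3. For the rest we return to normalized units.

For part 2, put $u=\sqrt{\theta-1}\in(0,1)$ and $X=(1+u)/(2\theta)\in(1/2,1)$. Then $a=b=(1-u)/(2\theta)$, so

$$s=\frac{1-u}{1+u},\qquad L=0,\qquad d=u.$$

Since $\arctan\frac{1-u}{1+u}+\arctan u=\pi/4$, we have $X=\overline X$. The ratio $2\overline X=(1+u)/(1+u^2)$ attains its maximum $(1+\sqrt2)/2$ at $u=\sqrt2-1$.

For part 3, let $1/2<X<2/\pi$ and take $\Theta=[1/(X+1/2),\,1/X]$. Then $a=0$, $b=1/2$ and $A(X)=1/(2X)>\pi/4$. Hence $1/\overline\theta=X<\overline X$, and part 3 of Theorem 2 applies. ∎

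By (7), the belief in part 3 is explicit. It consists of the states (13), with $z\in(0,1/2)$ drawn from the density

$$\frac8X\,(X+z)^2\exp\!\Big(-\frac{1-2z}{2X}\Big)\sin\!\Big(\frac{1-2z}{2X}\Big).$$

At $X=2/\pi$ the same construction has $\gamma=0$. The ceiling $2/\pi$ is then itself optimal, tied with every output in $[0,1/2]$.

Two equally likely states already suffice to push output above $X_S^*$ with complete deterrence. Take

$$\omega_1=\big(\tfrac54,\tfrac58,\tfrac19\big),\qquad\omega_2=\big(\tfrac95,\tfrac{69}{40},\tfrac1{625}\big).$$

By Lemma 1(b), their accommodation regions are $(4/15,\,8/15)$ and $(1/45,\,8/15)$. Table 1 lists the best output in each range. An informed incumbent would choose $4/15$ or $1/45$, and an unthreatened one would choose $X_M^*\approx0.297$. The uninformed incumbent chooses $8/15\approx0.533$.

| Range of $X$ | Entry probability | Best output in range | $4\Pi$ at that output |
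|---|---|---|---|
| $[0,\,1/45]$ | $0$ | $1/45$ | $1.020$ |
| $(1/45,\,4/15]$ | $1/2$ | $4/15$ | $1.004$ |
| $(4/15,\,8/15)$ | $1$ | $1/2$ | $1.000$ |
| $[8/15,\,1]$ | $0$ | $8/15$ | $1.052$ |

*Table 1: Complete deterrence by overproduction under a two-state belief.*

For comparison, we compute the corresponding ceiling under quantity competition.

**Proposition 2.** *If entry is followed by Cournot competition with the same demands, the supremum of $X^*/X_S^*$ over all $\Theta$ and all beliefs satisfying Assumptions 1 and 2 is $1+\sqrt5/3$. It is approached by beliefs concentrated on a single state.*

*Proof.* Let $X_C=1/2+\sqrt5/6$, so that $X_C(1-X_C)=1/9$. The incumbent's Cournot profit is $(1-(2\theta-\phi)X)_+^2/9$, which is at most its monopoly profit.

In every state, the output $1/2$ thus earns at least $1/4+(1-\theta)_+^2/9$ in total. Any $X\ge X_C$ earns at most $1/9+(1-\theta/2)^2/4$. The first bound minus the second vanishes at $\theta=0$, and its derivative on $(0,2)$ is

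$$\tfrac14(1-\theta/2)-\tfrac29(1-\theta)_+>0.$$

Hence no $X\ge X_C$ is optimal.

Conversely, fix $X\in(1/2,X_C)$. Take $\theta<1/2$, $\phi=3\theta/4$ and $R=(1-\theta X/2)^2/9$. The entrant's Cournot profit after output $Y$ is $(1-\theta Y/2)^2/9$, so the deterrence region is $[X,1]$. Accommodation earns at most $1/4+1/9$. The best deterring output is $X$, and its profit tends to $X(1-X)+1/4>1/9+1/4$ as $\theta\to0$. So $X$ is the unique optimum for small $\theta$. ∎

## 3. Conclusions

MV's conservation result holds in every state that we allow, but it does not extend to beliefs over those states. Complete deterrence is guaranteed to conserve exactly when $2\overline\theta-\underline\theta\le2\beta$. Without restrictions on the belief, the only bound on dissipation is the ceiling in (9). Their comparison between modes of competition does survive in worst-case form. The threat of entry can raise output above the static level by up to about 27 percent under Bertrand competition, and by up to about 75 percent under Cournot competition.

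The constants are specific to the linear two-period model, and the extremal beliefs are correlated. In (13), a rival with greater cross-resistance is cheaper to develop, as in Herrmann et al. (2013), and such a rival appears when own-resistance is high. We have not determined whether independence among the parameters would lower the ceiling.

For policy, the results show that what the incumbent knows can decide whether potential competition conserves or dissipates effectiveness. Under the beliefs in part 3 of Proposition 1, revealing the state before production would leave entry at zero and would lower antibiotic use in every state. Early evidence on resistance and on the development pipeline can therefore serve conservation by changing how the incumbent deters.
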